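# A Short Proof of Consistency and Asymptotic Normality for Finite Dimensional FAME Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article concerns the large sample theory of "Functional Adaptive Model Estimation" (FAME), the method of James and Silverman for regressing a scalar, $Y$, on a curve, $X(t)$. For bases of fixed dimension, known dispersion and a fixed penalty, they showed under four regularity assumptions that the likelihood equations have a consistent solution and that every consistent solution is asymptotically Gaussian. We obtain both statements, under the same assumptions, from one inequality. It says that a consistent sequence is asymptotically equivalent to the linearized estimator whenever the penalized score does not point towards that estimator. Solutions of the likelihood equations have this property, and so does the maximizer over a small ball around the linearized estimator. The proof uses one Taylor expansion. It needs no fixed point theorem, concavity, inversion of a random matrix or preliminary rate for the solution.

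*Some key words:* Asymptotic normality; First order condition; Functional predictor; Likelihood equations; Penalized likelihood.

## 1 Introduction

Likelihood theory for a nonlinear regression model usually proceeds in two stages. One argument finds a solution of the likelihood equations near the true parameter, and a second argument finds its limiting distribution. For instance, James and Silverman (2005) relate the mean, $\mu$, of a scalar response to a functional predictor through

$$g(\mu)=\beta_0+\sum_{k=1}^r f_k\left(\int X(t)\beta_k(t)\,dt\right), \tag{1}$$

and their main theoretical result has these two parts (Theorems 1 and 2 in the preprint version, whose numbering we follow). Their proof adapts Lehmann (1991), and the method goes back to Cramér (1946). It expands the log likelihood to third order on spheres of fixed radius, and then selects a root so as to remove the dependence on the radius. A second expansion, this time of the score, and a lemma on random linear systems give normality.

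Several other routes are available. Aitchison and Silvey (1958) obtain a root from Brouwer's theorem and Foutz (1977) from the inverse function theorem. The most economical complete treatments known to us use a contraction mapping; see Yuan and Jennrich (1998), Jacod and Sørensen (2018), Kuchibhotla (2018) and Ramos *et al.* (2021, Theorem 2.1). In that approach one checks that a Newton-type map contracts, checks that it preserves a ball, applies Banach's theorem, bounds the fixed point and then linearizes it.

Our proof is closest to two other lines of work, and takes an idea from each. Hjort and Pollard (1993) obtain consistency and normality together by working on a ball centered at the *linearized estimator*. Comparison with that point also appears in Pollard (1984, Chapter VII). Their argument relies on a convex criterion, which (1) does not in general provide. Loh and Wainwright (2015) and Loh (2017) handle nonconvex criteria by testing the *first order optimality condition* against the true parameter. This yields existence and a rate, and leaves the limiting distribution to a further argument.

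We test the first order condition against the linearized estimator. With this choice the two stages become the same calculation, which takes two lines.

Section 2 describes the model and Section 3 states the assumptions and theorems. Section 4 compares the argument with earlier ones. The proofs are in Appendix A, and Appendix B computes the moments of the score.

## 2 The FAME model

The predictors $X_1,X_2,\ldots$ are treated as fixed. The responses $Y_i$ are independent, with log densities

$$l_i=\frac{Y_i\theta_i-b(\theta_i)}{a(\phi)}+c(Y_i,\phi), \tag{2}$$

where $\phi$ is known and $\theta_i$ lies in an open interval of natural parameters. The means $\mu_i=b'(\theta_i)$ satisfy

$$g(\mu_i)=\nu_i=\beta_0+\sum_{k=1}^r f_k(Z_{ik}),\qquad Z_{ik}=\int X_i(t)\beta_k(t)\,dt, \tag{3}$$

where $g$ is a smooth link with nonzero derivative. The unknown curves are expanded in fixed finite bases,

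$$\beta_k(t)=\mathbf B(t)^T\eta_k,\qquad f_k(z)=\mathbf s(z)^T\delta_k. \tag{4}$$

Let $\xi\in\mathbb R^p$ list the free coordinates of $(\beta_0,\eta_1,\ldots,\eta_r,\delta_1,\ldots,\delta_r)$, and let $\xi^0$ be its true value. The normalization $\int\beta_k=1$ simply removes one coordinate of each $\eta_k$. Put

$$l(\xi)=\sum_{i=1}^N l_i(\xi),\qquad L(\xi)=l(\xi)-Q(\xi),$$

where the penalty $Q$ is a fixed continuously differentiable function on $\mathbb R^p$. This covers the quadratic roughness penalties of FAME as well as $Q=0$. The likelihood equations are $L'(\xi)=0$. By a *consistent solution* we mean a sequence of random vectors $\hat\xi_N$ such that $\hat\xi_N\to\xi^0$ in probability and $P\{L'(\hat\xi_N)=0\}\to1$.

## 3 Asymptotic theory

Probabilities and moments are taken under $\xi^0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $I_N=-E\,l''(\xi^0)$ for the information. The assumptions are those of James and Silverman.

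**A-1** On an open ball $U$ centered at $\xi^0$, each $l_i$ is three times differentiable, with all third partial derivatives bounded in absolute value by $M_i(Y_i)$. For some $m_1<\infty$, the average $\bar M_N=N^{-1}\sum_{i\le N}M_i(Y_i)$ satisfies $P(\bar M_N<m_1)\to1$.

**A-2** $I_N/N$ converges to a finite positive definite matrix $\bar I$.

**A-3** Each entry of $l''(\xi^0)$ has variance $o(N^2)$.

**A-4** For some $\varepsilon>0$ and $m_2<\infty$, and for all $i$ and $j$, at $\xi=\xi^0$,

$$E\left|\frac{Y_i-\mu_i}{g'(\mu_i)\,Var(Y_i)}\sum_{k=1}^r\frac{\partial f_k(Z_{ik})}{\partial\xi_j}\right|^{2+\varepsilon}\le m_2 .$$

The original (A-1) is imposed for all $\xi$, but we need it only near $\xi^0$. Including a fixed quadratic penalty in $l$ would change neither (A-2) nor (A-3).

**Theorem 1** *In the model (2)–(4), under (A-1) through (A-3), the likelihood equations have a consistent solution. It can be chosen to be a local maximizer of $L$ with probability tending to one.*

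**Theorem 2** *In the model (2)–(4), under (A-1) through (A-4), every consistent solution satisfies*

$$\sqrt N(\hat\xi_N-\xi^0)\Rightarrow N(0,\bar I^{-1}).$$

Both proofs turn on the linearized estimator

$$\xi_N^*=\xi^0+(N\bar I)^{-1}l'(\xi^0), \tag{5}$$

which is the result of one scoring step from the truth. Near $\xi^0$ the vector $L'(\xi)/N$ is close to $\bar I(\xi_N^*-\xi)$, so it points towards $\xi_N^*$ unless $\xi$ is already within $o_P(N^{-1/2})$ of $\xi_N^*$. A consistent solution must therefore be that close, which leads to Theorem 2. So must the maximizer of $L$ over the ball of radius $N^{-1/2}$ about $\xi_N^*$. That maximizer is then an interior point, which gives Theorem 1. Lemma 1 in Appendix A makes this precise.

## 4 Discussion

Table 1 lists the steps that each approach takes beyond the limit theory for $l'(\xi^0)$ and $l''(\xi^0)$, which all of them need.

| Approach | Existence | Linearization of a consistent solution |
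|---|---|---|
| Lehmann; James and Silverman | Cubic expansion of $l$ on spheres; shrink the radius; select a root | Second expansion, of $l'$; solve a random linear system |
| Contraction mapping | Contraction estimate; invariance of a ball; Banach's theorem; bound on the fixed point | Further expansion at the root |
| First order condition at $\xi^0$ | Rate bound; interior maximum | Separate argument |
| Hjort and Pollard | Establish local concavity; uniform quadratic approximation; argmin lemma | Identify the solution with the maximizer by concavity |
| This article | Lemma 1, applied to a maximizer | Lemma 1, applied to the solution |

Table 1: *The steps needed to prove Theorems 1 and 2 by five approaches.*

The saving has two sources. First, Lemma 1 assumes only a sign condition on the score, so it applies to a constrained maximizer before that point is known to be a root. Second, it measures distance from $\xi_N^*$, so the bound that shows the maximizer to be interior is already the linearization. The contraction method gives some things that we do not, namely local uniqueness and results for estimating equations that are not gradients. Neither is part of Theorems 1 and 2.

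The proof also settles two points that the original passes over. The penalty is carried through the calculation instead of being dropped as negligible. In addition, the sum in (A-4) vanishes when $\xi_j=\beta_0$, so that assumption does not directly bound the score for the intercept. Appendix B shows that the missing bound follows from the stated assumptions.

The scope is that of the original theorems. The dimension is fixed, and the root in Theorem 1 is singled out using $\xi^0$, so nothing is claimed about which root an algorithm will find. The significance test in Corollary 2 of James and Silverman concerns a case in which (A-2) fails, and we do not treat it.

## A Proofs

Differentiating (2) gives the usual identities $E\,l_i'(\xi^0)=0$ and $Var\,l'(\xi^0)=I_N$ (see Appendix B). Hence $E|l'(\xi^0)|^2=O(N)$ by (A-2), and so

$$|\xi_N^*-\xi^0|=O_P(N^{-1/2}). \tag{6}$$

**Lemma 1** *Assume (A-1) through (A-3). Suppose that $\xi_N\to\xi^0$ in probability and that, with probability tending to one,*

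$$(\xi_N-\xi_N^*)^TL'(\xi_N)\ge0. \tag{7}$$

*Then $\sqrt N\,|\xi_N-\xi_N^*|\to0$ in probability.*

*Proof.* We work on the event that $\xi_N\in U$ and (7) holds. Expand each coordinate of $l'$ about $\xi^0$ and substitute $l'(\xi^0)/N=\bar I(\xi_N^*-\xi^0)$. By (A-1),

$$\frac1N L'(\xi_N)=\bar I(\xi_N^*-\xi_N)+R_N,\qquad |R_N|\le e_N|\xi_N-\xi^0|+\frac CN, \tag{8}$$

where $C=\sup_U|Q'|$ and

$$e_N=\left\|\frac1N l''(\xi^0)+\bar I\right\|+p^{3/2}\,\bar M_N\,|\xi_N-\xi^0|.$$

The entries of the matrix in the first term have means tending to zero by (A-2) and variances tending to zero by (A-3). The second term is $o_P(1)$ by (A-1) and consistency. Thus $e_N=o_P(1)$.

Let $d_N=\xi_N-\xi_N^*$ and let $\lambda>0$ be the smallest eigenvalue of $\bar I$. Inserting (8) in (7) gives $\lambda|d_N|^2\le d_N^T\bar I d_N\le d_N^TR_N$, and hence

$$\lambda|d_N|\le|R_N|\le e_N|d_N|+e_N|\xi_N^*-\xi^0|+C/N .$$

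By (6), the last two terms are $o_P(N^{-1/2})$. Since $e_N\le\lambda/2$ with probability tending to one, $|d_N|=o_P(N^{-1/2})$. ∎

### Proof of Theorem 1

Let $B_N$ be the closed ball with center $\xi_N^*$ and radius $N^{-1/2}$. By (6), $B_N\subset U$ with probability tending to one. On that event let $\hat\xi_N$ maximize $L$ over $B_N$, and otherwise put $\hat\xi_N=\xi^0$. This sequence is consistent by (6).

Moving from the maximizer towards the center cannot increase $L$. The derivative in that direction, $(\xi_N^*-\hat\xi_N)^TL'(\hat\xi_N)$, is therefore at most zero, which is (7). By Lemma 1, $|\hat\xi_N-\xi_N^*|<N^{-1/2}$ with probability tending to one. In that case $\hat\xi_N$ is interior to $B_N$, so it is a local maximizer and $L'(\hat\xi_N)=0$. ∎

The maximizer can be taken to be a random vector. A function that is measurable in the data, and continuous in a parameter ranging over a compact Euclidean set, has a measurable maximizer (Jennrich, 1969, Lemma 2). We apply this to $h\mapsto L(\xi_N^*+h/\sqrt N)$ on $|h|\le1$.

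### Proof of Theorem 2

A consistent solution satisfies (7) with equality. Hence Lemma 1 and (5) give, for each fixed $\mathbf t\in\mathbb R^p$,

$$\mathbf t^T\sqrt N(\hat\xi_N-\xi^0)=\frac1{\sqrt N}\sum_{i=1}^NW_i+o_P(1),\qquad W_i=\mathbf t^T\bar I^{-1}l_i'(\xi^0). \tag{9}$$

The $W_i$ are independent with mean zero. By (A-2), their variances $\sigma_i^2$ satisfy $N^{-1}\sum_{i\le N}\sigma_i^2\to\mathbf t^T\bar I^{-1}\mathbf t$. We may take $\varepsilon\le1$ in (A-4), and Appendix B gives $\sup_iE|W_i|^{2+\varepsilon}<\infty$.

What remains is Lyapounov's central limit theorem. For completeness we give the classical calculation (compare Billingsley, 1986, Section 27). Since $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\min(x^2,|x|^3)\le|x|^{2+\varepsilon}$,

$$\left|E\,e^{\mathrm iW_i/\sqrt N}-e^{-\sigma_i^2/(2N)}\right|\le\frac{E|W_i|^{2+\varepsilon}}{N^{1+\varepsilon/2}}+\frac{\sigma_i^4}{8N^2}=O(N^{-1-\varepsilon/2})$$

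uniformly in $i$. For complex numbers of modulus at most one, $|\prod z_i-\prod w_i|\le\sum|z_i-w_i|$. By independence,

$$E\exp\left(\frac{\mathrm i}{\sqrt N}\sum_{i=1}^NW_i\right)\to\exp\left(-\tfrac12\mathbf t^T\bar I^{-1}\mathbf t\right).$$

By bounded convergence, the $o_P(1)$ term in (9) does not change this limit. So the characteristic function of $\sqrt N(\hat\xi_N-\xi^0)$ converges at every $\mathbf t$ to that of $N(0,\bar I^{-1})$. By Lévy's continuity theorem, this is convergence in distribution. ∎

## B Moments of the score

All quantities are evaluated at $\xi^0$, and primes on $l_i$, $\theta_i$ and $\nu_i$ denote derivatives in $\xi$. From (2),

$$l_i'=\frac{(Y_i-\mu_i)\theta_i'}{a(\phi)},\qquad l_i''=\frac{(Y_i-\mu_i)\theta_i''-b''(\theta_i)\theta_i'\theta_i'^T}{a(\phi)} .$$

Since $EY_i=\mu_i$ and $Var(Y_i)=a(\phi)b''(\theta_i)$, we have $E\,l_i'=0$ and $Var\,l_i'=-E\,l_i''$. Summing over $i$ gives $Var\,l'=I_N$.

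Next assume (A-4), with $\varepsilon\le1$. We show that $\sup_iE|l_i'|^{2+\varepsilon}<\infty$. By the chain rule,

$$l_i'=V_i\,\nu_i',\qquad V_i=\frac{Y_i-\mu_i}{g'(\mu_i)\,Var(Y_i)} .$$

For every coordinate except $\beta_0$, the required bound is exactly (A-4). The coordinate for $\beta_0$ is $V_i$, and we distinguish two cases.

*Indices with $|\nu_i-\beta_0|\ge1$.* By (3) and (4), $\nu_i-\beta_0$ is linear in the $\delta_k$, so

$$|V_i|\le|(\nu_i-\beta_0)V_i|=\left|\sum_{k=1}^r\delta_k^T\frac{\partial l_i}{\partial\delta_k}\right| .$$

This is a fixed linear combination of coordinates already bounded by (A-4).

*Indices with $|\nu_i-\beta_0|<1$.* Let $J$ be the open interval of values of $g\circ b'$, and let $\rho$ be the radius of $U$. The model is defined throughout $U$, so varying the intercept shows that $(\nu_i-\rho,\nu_i+\rho)\subset J$. These $\nu_i$ therefore lie in

$$\{x:\ |x-\beta_0|\le1,\ (x-\rho,x+\rho)\subset J\},$$

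which is a compact subset of $J$ not depending on $i$. The fourth moment

$$EV_i^4=\frac{3a(\phi)^2b''(\theta_i)^2+a(\phi)^3b''''(\theta_i)}{\{g'(\mu_i)\,a(\phi)\,b''(\theta_i)\}^4}$$

is a fixed continuous function of $\nu_i\in J$, so it is bounded on this set. Since $|V_i|^{2+\varepsilon}\le1+V_i^4$, the claim follows.
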